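Claude

*Autonomous unpublished manuscript*

*Research Note*

# The Error of a Shaping Potential Sets the Exponent of Learning Time under State Aggregation

## Abstract

Potential-based shaping is a standard way of giving advice to a reinforcement learner. Wiewiora (2003) showed that for a tabular learner it amounts to a choice of initial Q-values, and left open whether it does more for a learner with a restricted representation of state.

In this note, we answer the question for state aggregation, over all learning algorithms. The learner has $A$ actions and sees which of $d$ cells contains the state, and the cell determines the differences between the optimal Q-values. Let $B$ be the largest variation of the potential's error within a cell, a quantity that no initialization changes. We prove that the worst-case time needed to lose at most $\epsilon$ reward per step is $(dA)^{\Theta(B/\epsilon)}$, up to polynomial factors. The lower bound assumes the randomized Exponential Time Hypothesis. The obstacle is purely computational, since polynomially many episodes suffice with no shaping at all. Under the gap version of the hypothesis, an unshaped learner needs time $2^{\Omega(d)}$ even with two actions, on tasks that an accurate potential makes learnable in polynomial time.

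## 1. Shaping with a Restricted Representation

Shaping supplements the rewards of a task with hints about progress. Ng, Harada, and Russell (1999) showed that optimal policies are unaffected when the hints come from a *potential function* $\Phi$. In an undiscounted task, the extra reward for moving from $s$ to $s'$ is

$$F(s,s')=\Phi(s')-\Phi(s).$$

Wiewiora (2003) proved that a tabular Q-learner given these rewards behaves like an unshaped one whose initial values are raised by $\Phi$, provided that actions are chosen from differences of Q-values. He suggested that shaping might still help an agent with a restricted representation, because the potential can use information that the agent's table cannot hold.

We consider finite Markov Decision Processes with $A\ge2$ actions, rewards in $[-1,1]$, and episodes of $H$ steps from a fixed state $s_1$. The state records the step number, and only reachable states are counted. The optimal values are $V^*$ and $Q^*$. Potentials satisfy $|\Phi|\le H$ and vanish after the last step. A *representation* assigns each state $s$ to one of $d$ *cells* $x(s)$. The learner observes the step number, the cell, and the shaped reward $r+F$.

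The *gap* of an action is $V^*(s)-Q^*(s,a)$. We call a representation *advantage-preserving* if the gap depends only on $x(s)$ and $a$. Such a representation retains everything that the greedy, $\epsilon$-greedy and Boltzmann policies would read from $Q^*$. A weaker property is to be *policy-preserving*: every cell has an action that is optimal in all of its states (Li, Walsh, & Littman, 2006).

We measure a potential by its *residual*

$$B(\Phi)=\max_{s,\tilde s}\big[(V^*-\Phi)(s)-(V^*-\Phi)(\tilde s)\big],$$

where $s$ and $\tilde s$ range over states with the same step number and the same cell. The potential $V^*$ has residual zero. The potentials that Wiewiora's argument turns into initial values are the functions of the step and the cell. Adding one of these to $\Phi$ leaves the residual unchanged.

A *learner* is any randomized algorithm that interacts with the task through episodes. It *solves the task to accuracy* $\epsilon\in(0,1]$ if, with probability at least $2/3$, it outputs a policy whose expected unshaped return is at least $V^*(s_1)-\epsilon H$. The policy may be any program and may use the whole history. The learner's running time includes one episode of this policy.

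## 2. New Results

We first show what a potential with a given residual achieves. We then show that advantage-preserving representations can be learned from few episodes without any potential. The main results, Theorems 3 and 4, show that the running time nevertheless depends exponentially on the residual.

The first learner plans over blocks of steps, so that it pays for the residual once per block. Efroni, Ghavamzadeh, and Mannor (2020) used blocks in this way for planning with a model. We replace the model by importance sampling, as in Kearns, Mansour, and Ng (1999).

**Theorem 1** *Suppose the representation is policy-preserving and the learner is told a bound $B\ge B(\Phi)$. Then the task can be solved to accuracy $\epsilon$ in time*

$$\mathrm{poly}(d,A,H,1/\epsilon)\cdot\min\big\{(dA)^{O(B/\epsilon)},\;A^d\big\}.$$

*Proof*: The second bound follows by estimating the return of each of the $A^d$ maps from cells to actions.

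For the first bound, let $k=\max\{1,\lceil 2B/\epsilon\rceil\}$. Cut the episode into $J=\lceil H/k\rceil$ blocks of at most $k$ steps, so that $(J-1)B\le\epsilon H/2$. A *plan* for a block maps the sequence of cells seen so far in that block to an action. There are at most $A^{kd^k}$ plans. One of them, $\tau^*$, always acts optimally.

The learner keeps a number $U_j(x)$ for each block $j$ and cell $x$, initially $2H$, and sets $U_{J+1}=0$. If block $j$ starts in cell $x$ and leads to cell $x'$, its error term is

$$\delta=(\text{sum of the shaped rewards in the block})+U_{j+1}(x')-U_j(x).$$

Put $\xi=\epsilon/(6d)$. A *sweep* selects plans $\tau_1,\dots,\tau_J$ in order. Given $\tau_1,\dots,\tau_{j-1}$, define

$$D_j(x,\tau)=E\big[\delta\cdot\mathbf 1\{\text{block } j\text{ starts in }x\}\big],$$

where these plans are followed and then $\tau$ is used in block $j$. The learner obtains estimates $\hat D_j$ of all these numbers to within $\xi$, as described below. It chooses $\tau_j$ to maximize $\hat D_j(x,\cdot)$ for every $x$. One plan can do so, because a plan treats different starting cells separately. If $\hat D_j(x,\tau_j)<-2\xi$ for some $x$, the learner lowers that $U_j(x)$ by $\xi$ and begins a new sweep. When a sweep finishes, it outputs the plans.

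Assume that the estimates are accurate. Write $e=V^*-\Phi$, and let $v_j(x)$ be the minimum of $e$ over the states of cell $x$ at the start of block $j$. Entries with no such state are never lowered, and we ignore them. We claim that at all times

$$U_j(x)\ge v_j(x)-(J-j)B. \tag{1}$$

This holds initially. If $U_j(x)$ is about to be lowered, then $D_j(x,\tau^*)<-\xi$, so $E[\delta\mid x]<-\xi$ under $\tau^*$. By (1) and the definition of the residual, the state $s'$ reached after the block satisfies $U_{j+1}(x(s'))\ge e(s')-(J-j)B$. From a state $s$, the shaped rewards of $\tau^*$ plus $e(s')$ have expectation $e(s)$. Therefore

$$U_j(x)-\xi>E[e(s)\mid x]-(J-j)B\ge v_j(x)-(J-j)B,$$

and (1) is preserved.

In a finished sweep, $D_j(x,\tau_j)\ge-3\xi$ for all $j$ and $x$. The error terms telescope, so the expected return $V$ of the output satisfies

$$V-\Phi(s_1)\ge U_1(x(s_1))-3\xi dJ\ge V^*(s_1)-\Phi(s_1)-\epsilon H.$$

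It remains to count the time. By (1), each $U_j(x)$ stays in $[-3H,2H]$. Hence there are $O(d^2H^2/\epsilon)$ sweeps, and $|\delta|\le8H$. To estimate $D_j$, the learner follows the earlier plans and acts uniformly at random in block $j$. For each $\tau$, it weights a sample by $A^{\text{block length}}$ if the actions agree with $\tau$, and by zero otherwise. The resulting estimates are unbiased. By Hoeffding's inequality and a union bound,

$$O\big(H^2A^{2k}\xi^{-2}\,(kd^k\log A+\log(2dH/\epsilon))\big)$$

fresh episodes per block make all estimates in all sweeps accurate with probability $2/3$. The maximizing plan is found by backward induction on the tree of sampled histories, summing over cells and maximizing over actions. □

For a representation that is merely policy-preserving, exponential time is no surprise, since the task can hide a combination lock. Preserving advantages rules out any statistical obstacle of this kind. We confirm this with an adaptation of the optimistic elimination argument of Jiang et al. (2017) and Du et al. (2021).

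**Theorem 2** *If the representation is advantage-preserving, an unshaped learner with unlimited computation can solve the task to accuracy $\epsilon$ in $\mathrm{poly}(d,A,H,1/\epsilon)$ episodes. Of the rewards, it needs only the total of each episode.*

*Proof*: Let $g^*(x,a)$ be the gaps and let $v^*=V^*(s_1)$. Let $G$ be the return of an episode and $N$ its vector of cell-action counts. Every policy satisfies $E[G]=v^*-E\langle g^*,N\rangle$ (Kakade & Langford, 2002).

A *hypothesis* is a pair $\theta=(v,g)$ with $|v|\le H$, $0\le g\le2H$ and $\min_a g(x,a)=0$ for all $x$. The learner runs at most $I$ rounds, with $\xi=\epsilon H/(8\sqrt I)$. Round $l$ produces sample means $\bar G_l$ and $\bar N_l$, and we write $\phi_l=(1,-\bar N_l)$.

In round $i$, the learner considers the hypotheses with $|\langle\theta,\phi_l\rangle-\bar G_l|\le\xi$ for all $l<i$. It picks one, $\theta_i=(v_i,g_i)$, with the largest $v$, and runs a policy that takes only actions with $g_i(x,a)=0$. It outputs this policy if $\bar G_i\ge v_i-\epsilon H/2$.

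With $O(H^4\xi^{-2}\log 2I)$ episodes per round, the following holds with probability $2/3$: every $\bar G_i$ is within $\xi$ of both its expectation and $\langle\theta^*,\phi_i\rangle$, where $\theta^*=(v^*,g^*)$. Then $v_i\ge v^*$, so any output is correct.

Suppose that no round gives an output. Put $\Delta_i=\theta_i-\theta^*$. Then $|\langle\Delta_i,\phi_l\rangle|\le2\xi$ for $l<i$. Since $\langle\theta_i,\phi_i\rangle=v_i$, we also have $\langle\Delta_i,\phi_i\rangle\ge\epsilon H/2-\xi\ge2\xi\sqrt I$. Let $D=dA+1$ and

$$\Lambda_i=\frac{\xi^2}{H^2D}\,\mathrm{Id}+\sum_{l<i}\phi_l\phi_l^\top .$$

We have $\Delta_i^\top\Lambda_i\Delta_i\le4\xi^2i$, so Cauchy–Schwarz gives $\phi_i^\top\Lambda_i^{-1}\phi_i\ge1$. The determinant thus at least doubles in each round. Bounding it by the trace, with $\|\phi_l\|^2\le2H^2$, gives $2^I\le(1+128H^2I^2/\epsilon^2)^D$. This is false for a suitable $I=O(D\log(DH/\epsilon))$. □

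Any superpolynomial lower bound must therefore concern computation. We use the *randomized Exponential Time Hypothesis* (ETH). It implies that, for some $c_0>0$, no randomized algorithm decides 3-colorability of $n$-vertex graphs in time $O(2^{c_0n})$ (Impagliazzo, Paturi, & Zane, 2001).

Following Kane, Liu, Lovett, and Mahajan (2022), we let the learner steer a local search for a hidden solution. The difficulty is the requirement that gaps depend only on the cell. The task then owes the learner a balance that reflects how many of its guesses were right, and paying this balance would disclose the solution. Our tasks take the balance back through the learner's own later mistakes. Doing so leaves a new balance made of products of hidden bits. One further kind of decision turns each product into a sum, so the process can repeat without new cells.

**Theorem 3** *For all $k,A\ge2$ there is a family $\mathcal T(k,A)$ of tasks with $A$ actions, horizon $O(k^2\log A)$, and an advantage-preserving representation with $d=(kA)^3$ cells, in which the zero potential has residual at most $B=4k$. Under randomized ETH there is a constant $c>0$ with the following properties.*

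*(a) For each sufficiently large fixed $k$, no unshaped learner solves the families $\mathcal T(k,A)$, $A\ge2$, to accuracy $1/16$ in time $O((dA)^{cB})$.*

*(b) No unshaped learner solves the families $\mathcal T(k,3)$, $k\ge2$, to accuracy $1/16$ in time $O(2^{cB})$.*

*Proof*: Consider a constraint problem with $k$ variables, each with $A$ values. An *atom* is a pair $(j,\alpha)$, meaning that variable $j$ has value $\alpha$. Certain pairs of atoms on different variables are *conflicts*. A *solution* is a complete assignment with no conflict.

The family contains one task for each constraint problem and each of its solutions. Let $z_i=1$ if atom $i$ belongs to the chosen solution, and $z_i=0$ otherwise. Add a symbol $\top$ with $z_\top=1$. For a set or list $y$ of atoms, write $z(y)=\sum_{i\in y}z_i$. Put

$$M=\lceil k\log_2A\rceil+5,\qquad T=4kM,\qquad H=4T.$$

*The task.* An episode is assembled from three procedures. Where only two actions are described, the other actions copy the second.

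A **search** has a *weight* $\omega$, which is an atom or $\top$. It keeps a partial assignment $y$, initially empty, and a counter $m$, initially at least $k$. It repeats the following.

- If some variable is unassigned, let $j$ be the first. The cell is $(\text{choose},\omega,j)$. Action $\alpha$ adds $(j,\alpha)$ to $y$ and lowers $m$ by one.
- If $y$ is complete and has no conflict, the task halts with a *success*.
- If $y$ is complete, has a conflict, and $m>0$, let $\{i,i'\}$ be the first conflict. The cell is $(\text{drop},\omega,\{i,i'\})$. The two actions remove $i$ and $i'$ from $y$, respectively.
- Otherwise $m=0$, and the search ends.

A **split** follows a search whose weight $\omega$ is an atom. It starts an empty list $\ell$ and removes the atoms $i$ of $y$, one per step, in cells $(\text{split},\omega,i)$. The first action discards $i$. The second gives reward $-1$ and appends both $\omega$ and $i$ to $\ell$.

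A **lottery** takes a list $\ell$ of at most $2k$ atoms and draws at most one entry, each with probability $1/(4k)$. If nothing is drawn, the task halts.

The episode opens with a search of weight $\top$ and counter $T$, in which each choose step gives reward $-1$. A lottery is then held with $\ell=y$. Whenever a lottery draws an atom $\omega$, the task runs a search with weight $\omega$ and counter $4k$, then a split, then another lottery. The exception is the $M$th lottery. If it draws an atom, the task halts with a *timeout*. Lotteries and halting are part of the preceding transition and take no step.

Define the *balance* $W$ of a state as follows.

| Situation | Balance $W$ |
|---|---|
| Opening search | $z(y)$ |
| Later search | $z_\omega\,(m+z(y))$ |
| Split | $z_\omega\,z(y)+z(\ell)$ |
| Lottery has drawn $\omega$ | $4k\,z_\omega$ |
| Lottery has drawn nothing | $0$ |

In a later search $m+|y|\le4k$, so $0\le W\le4k$ throughout. After halting, the task stays in one idle cell, where actions have no effect. It pays the balance at halting in equal parts over the last $4k$ steps, and during this time $W$ denotes the unpaid amount. All rewards not mentioned are zero.

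The task halts within $2T+8k(M-1)=H-8k$ steps, which leaves room for the payment. The number of cells is at most $(kA+1)\big(k+\binom{kA}{2}\big)+(kA)^2+1\le(kA)^3$.

*The optimal values.* The formulas for $W$ agree where one procedure hands over to the next, and a lottery on $\ell$ has expected balance $z(\ell)$. The quantity $W(s)-E[r+W(s')\mid s,a]$ is therefore as follows.

| Cell | Action | $W(s)-E[r+W(s')]$ |
|---|---|---|
| $(\text{choose},\omega,j)$ | value $\alpha$ | $z_\omega(1-z_{(j,\alpha)})$ |
| $(\text{drop},\omega,\{i,i'\})$ | remove $i$ | $z_\omega z_i$ |
| $(\text{split},\omega,i)$ | discard | $z_\omega z_i$ |
| $(\text{split},\omega,i)$ | append | $(1-z_\omega)(1-z_i)$ |
| idle | any | $0$ |

Every entry is nonnegative and depends only on the cell and the action. Every cell also has a zero entry. The solution gives $j$ some value, it omits one atom of each conflict, and the two products in a split cannot both equal one.

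Thus $W$ satisfies the Bellman optimality equation. It follows that $V^*=W$ and that the table lists the gaps. The representation is advantage-preserving, and the zero potential has residual at most $4k$.

*Good policies succeed.* We have $V^*(s_1)=0$. Every episode has return at most $4k$. An episode without a success completes the opening search, so its return is at most $4k-T$. A policy with success probability $q$ therefore has value at most $4k-(1-q)T$. If its value is at least $-H/16=-T/4$, then $1-q\le1/4+1/M\le1/2$.

*Simulation.* Suppose a learner solves the family in time $t$. We decide constraint problems in time $t\cdot\mathrm{poly}(kA)$. We may assume $t\le A^k$, since otherwise exhaustive search will do.

The transitions and cells can be generated from the constraint problem alone. So can the rewards, except for the payment after a success or a timeout. Run the learner, and then one episode of its policy, for at most $t$ time in total. Answer yes at the first success. Answer no at the first timeout, or when the run ends.

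A success exhibits a solution, so the answer yes is always correct. Suppose a solution exists. Until it stops, the simulation agrees exactly with a task in the family. In that task, a success occurs during the run with probability at least $\frac23\cdot\frac12=\frac13$. Each lottery draws an atom with probability at most $1/2$, whatever the learner does. A timeout therefore occurs during the run with probability at most $(t+1)2^{-M}\le1/16$. The answer is yes with probability more than $1/4$, which repetition amplifies.

Finally, take a graph on $n$ vertices. Adding isolated vertices if needed, divide the vertices into $k$ groups of size $\lceil n/k\rceil$. Make each group a variable whose $A=3^{\lceil n/k\rceil}$ values are its colorings. Two atoms conflict if together they contain a monochromatic edge. Solutions are exactly the proper 3-colorings.

In case (a), $dA=O(A^4)$, so the learner would decide colorability in time $O(3^{(16c+C/k)n})$ for an absolute constant $C$. In case (b), take $k=n$ to obtain time $2^{4cn}\,\mathrm{poly}(n)$. Both contradict the hypothesis when $c$ is small and $k$ is large. □

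For $\epsilon\le1/16$, multiply all rewards by $16\epsilon$. The required accuracy becomes $\epsilon$, and the bound on the residual becomes $B=64\epsilon k$. Part (a) then reads $(dA)^{\Omega(B/\epsilon)}$, which matches Theorem 1. The reduction in part (b) is polynomial, so a polynomial-time unshaped learner would imply $\mathrm{NP}=\mathrm{RP}$. The proof also allows the learner to see the entire state and to know the transition rules.

The other bound in Theorem 1 comes from trying every policy. We now show that its exponent is also optimal, already for two actions. We use the *randomized Gap-ETH* (Dinur, 2016; Manurangsi & Raghavendra, 2017) in the following form. The input is a graph of bounded degree whose $3n$ vertices are divided into $n$ triangles. For some constants $\rho,c_0>0$ and some degree bound, no randomized algorithm running in time $O(2^{c_0n})$ distinguishes these cases:

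- *Yes:* there is an independent set of size $n$.
- *No:* every independent set has size at most $(1-\rho)n$.

This follows from the usual statement for sparse 3SAT. One bounds the occurrences of each variable (Papadimitriou & Yannakakis, 1991), takes one triangle per clause, and joins contradictory literals.

We first convert the graph into a question about a subspace.

**Lemma 1** *From such a graph one can construct, in randomized polynomial time, a rational subspace $L\subseteq\mathbb R^m$ with $m=O(n)$ and a set $P$ of $O(n)$ pairs of coordinates, with these properties.*

*(i) In the yes case, some $u\in L$ has $-1\le u_i\le4$ for all $i$ and $\min(u_i,u_{i'})=-1$ for all $\{i,i'\}\in P$.*

*(ii) In the no case, with probability $1-o(1)$, every $p\in L$ has a pair $\{i,i'\}\in P$ with*

$$\min(p_i,p_{i'})\ge\|p\|_\infty/(50n). \tag{2}$$

*Proof*: Write the vertices as $(j,\alpha)$, where $j$ is a triangle and $\alpha\in\{1,2,3\}$. Let $K$ be a large constant. For each $j$ and each $\nu\le K$, draw an independent uniform vector $\sigma_{j\nu}\in\{-1,1\}^{3n}$.

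Each vertex receives $2K$ coordinates $(j,\alpha,\nu,\pm)$. The set $P$ contains all pairs of coordinates that belong to adjacent vertices. The space $L$ consists of the vectors

$$p_{j\alpha\nu\pm}=f_{j\alpha}\pm h_{j\alpha\nu},\qquad\text{where}\quad\sum_\alpha f_{j\alpha}=0,\quad\sum_\alpha h_{j\alpha\nu}=\frac{\langle\sigma_{j\nu},f\rangle}{2n}\quad\text{for all }j,\nu.$$

For (i), let $z$ be the indicator of an independent set of size $n$. It has one vertex in each triangle. Take $f=3z-1$ and $h_{j\alpha\nu}=z_{j\alpha}\langle\sigma_{j\nu},f\rangle/(2n)$. Since $\|f\|_1=4n$, we have $|h_{j\alpha\nu}|\le2$. The coordinates of vertices in the set lie in $[0,4]$, and all other coordinates equal $-1$. This gives $u$.

For (ii), recall that an $a\times b$ matrix of independent random signs has least singular value at least $\sqrt a-C(\sqrt b+t)$ with probability at least $1-2e^{-t^2}$, for an absolute constant $C$ (Vershynin, 2018, Theorem 4.6.1). Apply this with $t=\sqrt{2n}$ to the rows $\sigma_{j\nu}$, $j\in S$, for each of the at most $2^n$ sets $S$ of $\lceil\rho n\rceil$ triangles. For large $K$, with probability $1-o(1)$, all these singular values are at least $\frac12\sqrt{K|S|}$. On this event,

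$$\max_{j\in S,\,\nu}|\langle\sigma_{j\nu},f\rangle|\ge\tfrac12\|f\|_2\qquad\text{for all such }S\text{ and all }f. \tag{3}$$

Suppose that some $p\in L$ has no pair satisfying (2). Then $p\ne0$. Put $\theta=\|p\|_\infty/(50n)$, and call a vertex *high* if one of its coordinates is at least $\theta$. The high vertices are independent, so at least $\rho n$ triangles contain none.

A vertex that is not high has $|h_{j\alpha\nu}|<\theta-f_{j\alpha}$ for all $\nu$. Summing over a triangle with no high vertex gives $|\langle\sigma_{j\nu},f\rangle|<6n\theta$. By (3), $\|f\|_2<12n\theta$.

It follows that $|h_{j\alpha\nu}|<13n\theta$ at every vertex that is not high. A high vertex is the only one in its triangle, so the constraint on $\sum_\alpha h_{j\alpha\nu}$ gives

$$|h_{j\alpha\nu}|<\frac{\sqrt{3n}\cdot12n\theta}{2n}+26n\theta<37n\theta.$$

Hence $\|p\|_\infty<49n\theta$, a contradiction. □

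The next task records its balance as a vector in $L$. It keeps this vector short by the rule of Blackwell's (1956) approachability theorem, offering a decision in which both actions push toward the origin.

**Theorem 4** *Under randomized Gap-ETH there is a constant $c>0$ such that no unshaped learner solves, to accuracy $1/16$ in time $O(2^{cd})$, all tasks with two actions, an advantage-preserving representation with $d$ cells, and horizon $O(d^5)$.*

*Proof*: Take $L$ and $P$ from Lemma 1. Let $b_i$ be the orthogonal projection of the $i$th unit vector onto $L$. Then $\|b_i\|_2\le1$, and $\langle p,b_i\rangle=p_i$ for $p\in L$. Put

$$R=50nm,\qquad T=4R^2(n+5),\qquad H=3T,$$

and let $\lambda$ be a power of two between $1/(4R^2)$ and $1/(2R^2)$.

The state holds a vector $p\in L$, initially zero. If no pair satisfies (2), the task halts with a success. Otherwise the cell is the first such pair $\{i,i'\}$. The two actions replace $p$ by $p-b_i$ and by $p-b_{i'}$, and each gives reward $-1$.

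Each of the steps $T+1,\dots,2T$ is followed by a lottery. With probability $\lambda$ the task sets $p=0$ and halts. Otherwise it replaces $p$ by $p/(1-\lambda)$. If the task is still running after the last lottery, it halts with a timeout.

In the yes case, fix $u$ from Lemma 1 and let the balance be $W=\langle p,u\rangle$. After halting, the task stays in an idle cell and pays the balance in equal parts over the last $T$ steps. There are $d=|P|+1=\Theta(n)$ cells.

We claim that $\|p\|_2\le R$ at all times. By (2), the chosen coordinate satisfies $p_i\ge\|p\|_2/R$. If $\|p\|_2\le R$, then

$$\|p-b_i\|_2^2\le\|p\|_2^2-\frac{2\|p\|_2}{R}+1\le R^2-1\le(1-\lambda)^2R^2.$$

The middle inequality holds because the quadratic is convex, so it need only be checked at $0$ and $R$. This proves the claim. Hence $|W|\le4\sqrt m\,R\le R^2$, and all rewards lie in $[-1,1]$.

The lotteries preserve the expected balance. For the action that subtracts $b_i$,

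$$W(s)-E[r+W(s')]=1+\langle b_i,u\rangle=1+u_i.$$

By Lemma 1, this is nonnegative and vanishes for one action in each cell. As before, $V^*=W$ and the representation is advantage-preserving.

We have $V^*(s_1)=0$, and a policy with success probability $q$ has value at most $R^2-(1-q)T$. A value of at least $-H/16$ therefore forces $q\ge1/2$. Each episode ends in a timeout with probability at most $(1-\lambda)^T\le e^{-n-5}$.

The entries of $p$ are rationals with polynomially many bits. The simulation of Theorem 3 thus applies, with polynomial overhead, to any learner that runs in time at most $2^n$. In the yes case it answers yes with probability more than $1/4$. In the no case, Lemma 1 shows that with probability $1-o(1)$ no success is possible. For small $c$, repeating the simulation contradicts the hypothesis. □

## 3. Shaping and Initialization in Aggregated Tasks

Each task above can be solved in polynomial time when shaped by $\Phi=V^*$, by Theorem 1 with $B=0$. A Q-learner with exploration bonuses will also do. The shaped optimal Q-values are constant on each cell, and in that case the algorithm of Dong, Van Roy, and Zhou (2019) has regret $\mathrm{poly}(d,A,H)\sqrt K$ over $K$ episodes, up to logarithms.

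No initialization derived from the potential can reproduce this benefit. To see this, record the cell and the balance as extra coordinates of the state in $\mathcal T(k,A)$, with the balance hidden from the learner. Let $\Phi$ read the balance. The state space, the representation and the potential are now the same for the entire family, and $\Phi$ has residual zero in every task. Initial values computed from these three objects depend only on $k$ and $A$. Theorem 3 therefore covers any learner that starts from such values, if the time to compute them is counted. If that time is free, the conclusion follows from the non-uniform version of the hypothesis.

The results also strengthen the warning that a poor potential can slow learning. In a table, the slowdown comes from the initial Q-values (Koenig & Simmons, 1996; Wiewiora, 2003), and a different initialization undoes it. Now take one of our tasks shaped by $V^*$, and shape it again by $-V^*$. The optimal policy is unchanged and polynomially many episodes still suffice, but every algorithm now needs exponential time. The same is true if the learner is told only the total shaped reward of each episode. Chen, Jia, Rakhlin, and Xie (2025) separated per-step feedback from episode totals statistically, using generalized linear rewards. Theorems 2 and 4 give a computational separation in a setting where no exponential statistical separation exists.

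Earlier guarantees concern other regimes. Gupta et al. (2022) bound the samples that shaping saves in tabular tasks. Cheng, Kolobov, and Swaminathan (2021) use a heuristic to shorten the effective horizon. Applied to an advantage-preserving representation, the bound of Dong et al. gives a loss of $O(B)$ per step in polynomial time. Theorems 1 and 3 determine the cost of going below that level.

The closest lower bounds are those of Kane et al. (2022, 2023), for optimal values that are linear in known features. We take from them the use of local search and of a simulation that does not know the solution. In their tasks the gaps vary with the distance to the hidden solution. In ours the gaps form a small lookup table indexed by what the learner sees, which is why a potential removes the difficulty even for a learner that sees only cells.

## 4. Conclusion

We have shown that under state aggregation, shaping supplies something that initialization cannot. For advantage-preserving representations, an accurate potential is not needed to learn from polynomially many episodes. Under the stated hypotheses, it is needed to learn in polynomial time. The exponent of the running time is proportional to the residual divided by the desired loss per step. A designer should therefore spend effort on the part of the potential that distinguishes states the agent confuses.

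The matching bound $(dA)^{\Theta(B/\epsilon)}$ uses a growing number of actions. For three actions our exponents differ by a factor of $\log d$, and we do not know whether time $A^{O(B/\epsilon)}\,\mathrm{poly}(d,H,1/\epsilon)$ is achievable. It would also be useful to find the counterpart of the residual for representations other than aggregation.
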